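# The minimal penalty for an arbitrary collection of Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgé and Massart bounded the risk of penalized least squares in Gaussian model selection under a condition on the penalty that involves summable weights. They showed that this condition is nearly necessary for three special kinds of collections. We replace the weights by an effective dimension, which is a squared local Gaussian width of the union of the models. This gives a risk bound of the same form, with the same leading constant, for penalties that can be smaller by an unbounded factor. We then show that the effective dimension is the exact minimal penalty for every collection of linear models. Any multiple larger than one gives an oracle inequality, while a penalty that falls below it incurs a risk at least equal to the shortfall. In particular, every attainable penalty shape has a critical constant, for which we give a formula.

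## 1 Introduction

### 1.1 An example from variable selection

Consider a Gaussian regression on orthonormal variables, in which one observes
$$Y_j=\beta_j+\varepsilon\xi_j,\qquad j\ge1,$$
with independent standard normal errors $\xi_j$. Suppose that the variables are only roughly ranked by importance. For each $D\geq 1$, we therefore allow any choice of $D$ variables among the first $2D$. We select one of these sets by least squares with a penalty $K\varepsilon^2D$. How large must $K$ be?

There are about $4^D$ models of dimension $D$. The main theorem of Birgé and Massart (2001b, 2007) requires $K$ to exceed about $6.13$. A union bound with exact chi-square tails lowers this to about $5.47$. Both values suggest that Mallows' $C_p$, for which $K=2$, should not be used.

The true threshold is $1.857\ldots$, and $C_p$ does satisfy an oracle inequality. Counting the models misses this because it ignores their overlap. Our aim is to find the quantity that gives the true threshold for any collection.

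### 1.2 The Gaussian framework and penalized estimators

Let $\{S_m,\ m\in\mathcal M\}$ be a finite or countable family of finite-dimensional subspaces, called models, of a Hilbert space $\mathbf H$. For $u$ in their linear span we observe
$$Y(u)=\langle s,u\rangle+\varepsilon Z(u).$$
Here $s\in\mathbf H$ is unknown, $\varepsilon>0$ is known, and $Z$ is a centered Gaussian process with covariance $\langle u,v\rangle$. We use a version of $Z$ that is linear on the span of the models and of the finitely many other vectors under discussion. This covers fixed-design regression and the white noise model.

Write $D_m=\dim S_m$, and let $t_m$ be the projection of $t\in\mathbf H$ onto $S_m$. The projection estimator $\hat s_m$ minimizes $\gamma(u)=\|u\|^2-2Y(u)$ over $S_m$.

A *penalty* is a nonnegative function on $\mathcal M$ such that $\{m:\mathrm{pen}(m)\le q\}$ is finite for every $q$. It defines
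$$\hat m=\operatorname*{argmin}_{m\in\mathcal M}\{\gamma(\hat s_m)+\mathrm{pen}(m)\},\qquad \tilde s=\hat s_{\hat m},\qquad R(s)=\mathbb E_s\|s-\tilde s\|^2 .$$
Ties are broken by a fixed enumeration. We set $R(s)=+\infty$ if the minimum fails to exist with positive probability.

### 1.3 Earlier work

The criterion of Mallows (1973) was extended to large collections by Birgé and Massart (2001a). Their later papers (2001b, 2007) refined the penalty and introduced the question of minimal penalties. Their lower bounds treat collections with few models per dimension, all subsets of an orthonormal system, and mutually orthogonal models. In the last case a gap of a factor between $5/6$ and $1$ remains.

Baraud, Giraud and Huet (2009), working with unknown variance, obtained a sufficient condition based on the exact chi-square rate function. It still depends on the collection only through the dimensions and the number of its models. Sorba (2017) proved lower bounds for further rich families. The survey of Arlot (2019, Sections 4.7 and 8.3.4) describes the results for large collections as partial and lists such collections among its open problems.

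Local Gaussian widths are a classical way to bound risks up to numerical factors; see Massart (2007, Theorem 4.18). Chatterjee (2014) showed that they determine the risk of least squares on one convex set; see also Prasadan and Neykov (2024). The contribution here is a pair of upper and lower bounds that meet at the same critical penalty for an arbitrary union of subspaces.

Section 2 gives the upper bound and Section 3 applies it. Section 4 contains the converse and the formula for the critical constant. Section 5 describes a penalty that can be computed by simulation. The proofs are in Section 6 and the Appendix.

## 2 How large must a penalty be?

### 2.1 Penalties built from weights

Let $L_m\ge0$ be weights such that
$$\Sigma=\sum_{m\in\mathcal M}e^{-L_mD_m}<+\infty. \tag{2.1}$$
The following is Theorem 2 of Birgé and Massart (2001b), except that we count a null model, if there is one, in $\Sigma$.

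**Theorem 1 (Birgé and Massart).** *Let $\theta\in(0,1)$, $K>2-\theta$ and*
$$Q_m=\varepsilon^2D_m\big(K+2(2-\theta)\sqrt{L_m}+2L_m/\theta\big).$$
*If $\mathrm{pen}(m)\ge Q_m$ for all but finitely many $m$, then*
$$
\begin{aligned}
(1-\theta)R(s)\le{}&\inf_m\{d^2(s,S_m)+\mathrm{pen}(m)-\varepsilon^2D_m\}+\sup_m\{Q_m-\mathrm{pen}(m)\}_+\\
&+\varepsilon^2\Sigma\left[\frac{(2-\theta)^2}{K+\theta-2}+\frac2\theta\right].
\end{aligned}
$$

### 2.2 Effective dimension and the resulting risk bounds

For a finite set $\mathcal N\subset\mathcal M$, a point $t\in\mathbf H$ and $\kappa\in(0,1]$, put
$$B_\kappa(\mathcal N,t)=\bigcup_{m\in\mathcal N}\big\{u\in S_m:\ \|u-t_m\|^2+\kappa\|t_m-t\|^2\le1\big\},$$
$$w_\kappa(\mathcal N,t)=\mathbb E\sup_{u\in B_\kappa(\mathcal N,t)}Z(u-t),$$
with $w_\kappa=0$ if the set is empty.

**Definition.** The *effective dimension* of $\mathcal N$ in the direction $t$, and its global version, are
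$$\delta_\kappa(\mathcal N,t)=\sup_{\lambda\ge0}w_\kappa(\mathcal N,\lambda t)^2,\qquad \bar\delta_\kappa(\mathcal N)=\sup_{t\in\mathbf H}\delta_\kappa(\mathcal N,t).$$

The main case is $\kappa=1$, and we then omit the subscript. The set $B(\mathcal N,t)$ is the part of the union of the models that lies within distance one of $t$. Smaller values of $\kappa$ serve only to obtain leading constants close to one.

For a single model, the effective dimension lies in $[D_m-1,D_m]$. It increases with $\mathcal N$, and $\bar\delta(\mathcal N)$ is at most the dimension of the span of the models. By scaling,
$$\delta(\mathcal N,t)\le\delta_\kappa(\mathcal N,t)\le\kappa^{-1}\delta(\mathcal N,t). \tag{2.2}$$

Given a penalty, let
$$\mathcal M(m)=\{m':\mathrm{pen}(m')\le\mathrm{pen}(m)\}.$$
These sets depend only on how the penalty orders the models. For $K>0$ define the *deficit*
$$\Gamma_K(t)=\sup_{m\in\mathcal M}\big\{K\varepsilon^2\delta(\mathcal M(m),t)-\mathrm{pen}(m)\big\}.$$
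Finally, for $x>0$ and $\rho\in(0,1)$, set
$$c(x,\rho)=\frac{8}{x(1-\sqrt\rho)}\log\frac{13}{1-\sqrt\rho}.$$

**Theorem 2.** *Consider any collection of models, any penalty, $s\in\mathbf H$ and $\theta\in(0,1)$.*

*(i) Let $K>2-\theta$, $\kappa=\theta(2-\theta)$ and $Q_m(s)=K\varepsilon^2\delta_\kappa(\mathcal M(m),s)$. If the supremum below is finite, then $\tilde s$ exists almost surely and*
$$
\begin{aligned}
(1-\theta)R(s)\le{}&\inf_m\{d^2(s,S_m)+\mathrm{pen}(m)-\varepsilon^2D_m\}+\sup_m\{Q_m(s)-\mathrm{pen}(m)\}\\
&+\varepsilon^2c\Big(\theta,\frac{2-\theta}K\Big).
\end{aligned}\tag{2.3}
$$

*(ii) Let $K>\theta^{-2}$, $m\in\mathcal M$ and $t\in S_m$. If $\Gamma_K(t)<+\infty$, then $\tilde s$ exists almost surely and*
$$(1-\theta)R(s)\le\frac{\|s-t\|^2}{1-\theta}+\mathrm{pen}(m)+\Gamma_K(t)+\varepsilon^2c\Big(\theta^2,\frac1{K\theta^2}\Big). \tag{2.4}$$

*Remark.* By (2.2), part (i) gives, for $K>1/\theta$ and $\Gamma_K(s)<+\infty$,
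$$(1-\theta)R(s)\le\inf_m\{d^2(s,S_m)+\mathrm{pen}(m)-\varepsilon^2D_m\}+\Gamma_K(s)+\varepsilon^2c\Big(\theta,\frac1{K\theta}\Big). \tag{2.5}$$
An oracle inequality therefore holds as soon as
$$\mathrm{pen}(m)\ge K\varepsilon^2\delta(\mathcal M(m),s)\quad\text{for all }m\text{ and some }K>1, \tag{2.6}$$
and its constants depend on $K$ alone. Part (ii) shows that it is enough to check this condition in directions that belong to the models. Theorem 3 below gives the matching lower bound, with $\Gamma_1$ in place of $\Gamma_K$.

To compare with Theorem 1, define
$$\psi_\kappa(L)=\inf_{0<z<\kappa}\frac{2L-\log(1-z)}z .$$
Differentiation shows that $\psi(L)=\psi_1(L)$ is the root $x\ge1$ of $x-1-\log x=2L$. This is the function used by Baraud, Giraud and Huet (2009, Theorem 1).

**Proposition 1.** *For $L>0$ one has $\psi_\kappa(L)<1+2\sqrt L+2L/\kappa$. Assume (2.1), and let $\Lambda=\Sigma$ if $\Sigma\le1$ and $\Lambda=1+\log\Sigma$ otherwise.*

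*(i) For finite $\mathcal N$ and $q=\max_{m\in\mathcal N}D_m\psi_\kappa(L_m)$,*
$$\bar\delta_\kappa(\mathcal N)\le q+2\sqrt{q\Lambda}+2\Lambda/\kappa .$$

*(ii) Let $\kappa=\theta(2-\theta)$. Theorem 1 remains true with $\Sigma$ lowered to $\Lambda$ and $Q_m$ lowered to*
$$Q_m^*=\varepsilon^2D_m\big[K+(2-\theta)(\psi_\kappa(L_m)-1)\big].$$

Suppose that $\mathrm{pen}(m)\ge K'\varepsilon^2D_m\psi_\kappa(L_m)$ for all $m$, with $K'>K$. By (i), the supremum in (2.3) is then at most $\varepsilon^2\Lambda[K^2/(K'-K)+2K/\kappa]$. Thus Theorem 2 covers the penalties of Theorem 1 up to a factor arbitrarily close to one, and part (ii) of the proposition removes that factor. The gain from Theorem 2 arises when the bound in (i) is far from tight.

## 3 Application: variable selection and change points

Let $V_m=\sum_jZ(\varphi_j)^2$, where the sum runs over an orthonormal basis of $S_m$, and put
$$\nu(\mathcal N)=\mathbb E\max_{m\in\mathcal N}V_m .$$
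This is the expected best fit to pure noise, and it can be evaluated by simulation.

**Proposition 2.** *For every finite $\mathcal N$ and every $t$, one has $\delta(\mathcal N,t)\ge\nu(\mathcal N)-1$. Moreover:*

*(i) If the models are spanned by subsets of one orthonormal system, then $\bar\delta(\mathcal N)\le\nu(\mathcal N)$.*

*(ii) If $t\in S_m$ and each space $S_m+S_{m'}$, $m'\in\mathcal N$, is contained in a model of the finite set $\mathcal N'$, then $\delta(\mathcal N,t)\le\nu(\mathcal N')$.*

### 3.1 Orthonormal variables

For any family of subsets of an orthonormal system, the effective dimension is within one of $\nu$, in every direction.

Return to Section 1.1 and let $\nu_D=\nu(\{m:D_m\le D\})$. This is the expected sum of the $D$ largest among $\xi_1^2,\dots,\xi_{2D}^2$. Let $z$ be the upper quartile of the standard normal law and $\phi$ its density. The sum is at most $Dz^2+\sum_{j\le 2D}(\xi_j^2-z^2)_+$, so
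$$\nu_D/D\le2\,\mathbb E\big[\xi_1^2\mathbf 1_{|\xi_1|>z}\big]=1+4z\phi(z)=1.857\ldots \tag{3.1}$$
This bound is also the limit of $\nu_D/D$. Indeed, for $z'>z$, fewer than $D$ of the $|\xi_j|$ exceed $z'$ with probability tending to one, and the law of large numbers applies to the sum of their squares.

Mallows' penalty therefore satisfies (2.6). By (2.5), there is an absolute constant $C$ such that, on this collection,
$$R(s)\le C\inf_m\mathbb E\|s-\hat s_m\|^2\quad\text{for all }s.$$

### 3.2 General designs and change points

Let $\mathcal M$ consist of all subsets of a finite set, and suppose that
$$S_m+S_{m'}\subset S_{m\cup m'}. \tag{3.2}$$
This holds for variable selection with any design matrix. It also holds for piecewise constant signals, where $m$ is the set of change points. Write $\nu_x=\nu(\{m:|m|\le x\})$ for real $x\ge0$. Proposition 2 gives
$$\nu_D-1\le\delta(\{m':|m'|\le D\},t)\le\nu_{D+|m|}\qquad\text{for }t\in S_m. \tag{3.3}$$
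Section 5 turns this into an explicit penalty.

## 4 What goes wrong with smaller penalties

### 4.1 A lower bound for every collection

A condition on weights cannot be necessary in general, since the weights are not determined by the collection. The effective dimension has no such arbitrariness, and it admits an exact converse.

**Theorem 3.** *Consider any collection, any penalty and $s\in\mathbf H$. Assume that $\Gamma_K(s)<+\infty$ for some $K>0$, however small; this always holds if $\mathcal M$ is finite. Then*
$$\sup_{\lambda\ge0}R(\lambda s)\ \ge\ \Gamma_1(s)=\sup_{m}\big\{\varepsilon^2\delta(\mathcal M(m),s)-\mathrm{pen}(m)\big\}. \tag{4.1}$$

The bound is of interest when $s$ belongs to a model $S_m$. All its multiples then belong to $S_m$, and an oracle inequality would bound their risks by a multiple of $\mathrm{pen}(m)+\varepsilon^2$. Together, (2.4) and (4.1) give, for every $K>1$,
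$$\Gamma_1(s)\ \le\ \sup_{\lambda\ge0}R(\lambda s)\ \le\ C_K\big[\Gamma_K(s)_++\mathrm{pen}(m)+\varepsilon^2\big],\qquad s\in S_m,$$
where $C_K$ depends only on $K$.

The proof follows the maximized criterion as the signal is dilated. Variation of the signal strength also underlies the identities of Pathak and Zhivotovskiy (2026) and Zadik (2026), which express a Gaussian width as an integrated least-squares risk. Here the models are invariant under dilation, which yields a comparison at a single noise level with constant one.

### 4.2 Comparison with arbitrary estimators

Let $T(\mathcal N)=\bigcup_{m\in\mathcal N}S_m$, and let $\mathcal R(\mathcal N)$ be the minimax quadratic risk over this set. The next result uses the local entropy method of Le Cam and Birgé (see Birgé, 2006).

**Proposition 3.** *There is an absolute constant $C$ such that, for every finite $\mathcal N$,*
$$2^{-12}\varepsilon^2\bar\delta(\mathcal N)\le\mathcal R(\mathcal N)\le C\varepsilon^2\big(\bar\delta(\mathcal N)+1\big).$$

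**Corollary 1.** *Let $\mathcal N_1\subset\mathcal N_2\subset\cdots$ be finite sets with union $\mathcal M$, such that $\bar\delta(\mathcal N_k)\to\infty$ if $\mathcal M$ is infinite. Fix $K>1$ and let $\mathrm{pen}(m)=K\varepsilon^2\bar\delta(\mathcal N_k)$, where $k$ is the first index with $m\in\mathcal N_k$. Then*
$$R(s)\le C_K\inf_k\big\{d^2(s,T(\mathcal N_k))+\mathcal R(\mathcal N_k)+\varepsilon^2\big\}.$$

Indeed, each $\mathcal M(m)$ is one of the sets $\mathcal N_k$, with $K\varepsilon^2\bar\delta(\mathcal N_k)=\mathrm{pen}(m)$. Hence $\Gamma_K\le0$, and (2.5) and Proposition 3 apply.

The complexity term in Corollary 1 can be smaller than that of Theorem 1 by an unbounded factor. For signals of length $n$ with at most one change point, the minimax risk is of order $\varepsilon^2\log\log n$ (Gao, Han and Zhang, 2020). By contrast, (2.1) forces $L_mD_m\ge\log((n-1)/\Sigma)$ for at least one of these models.

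### 4.3 The critical constant of a penalty shape

A *shape* is a function $p:\mathcal M\to[1,\infty)$ with finite sublevel sets. We ask whether an estimator $\hat s$ satisfies
$$\mathbb E_s\|s-\hat s\|^2\le C\inf_m\{d^2(s,S_m)+\varepsilon^2p(m)\}\quad\text{for all }s\in\mathbf H. \tag{4.2}$$
For $K>0$, let $C(K)\in[0,+\infty]$ be the best constant in (4.2) for the estimator with penalty $K\varepsilon^2p$. The sets $\mathcal M(m)$ do not depend on $K$. With $\sup\emptyset=0$, define
$$\bar K=\sup_m\frac{\bar\delta(\mathcal M(m))}{p(m)},$$
$$K_A=\sup\left\{\frac{\delta(\mathcal M(m'),t)}{p(m')}:\ m,m'\in\mathcal M,\ t\in S_m,\ p(m')\ge Ap(m)\right\},\qquad K^*=\lim_{A\to\infty}K_A .$$
The limit exists because $K_A$ is nonincreasing in $A$.

**Theorem 4.** *Consider any collection and any shape. If $\bar K=+\infty$, no estimator satisfies (4.2) with a finite constant. If $\bar K<+\infty$, then*
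$$C(K)=+\infty\quad\text{for }K<K^*,\qquad C(K)<+\infty\quad\text{for }K>K^*.$$
*More precisely, in this case, for all $A\ge1$ and $\rho>1$,*
$$C(K)\ge A(K_A-K),\qquad\text{and}\qquad C(K)\le C_\rho(1+K+A\bar K)\quad\text{if }K\ge\rho K_A, \tag{4.3}$$
*where $C_\rho$ depends only on $\rho$.*

The bounds (4.3) are nonasymptotic, so they also locate the transition for sequences of finite collections. The theorem does not decide what happens at $K=K^*$.

### 4.4 Three examples

In the first two examples $p(m)=D_m\vee1$ and $\mathcal N_D=\{m:D_m\le D\}$. If $\nu(\mathcal N_D)/D$ and $\bar\delta(\mathcal N_D)/D$ have the same finite limit, Proposition 2 shows that this limit is $K^*$.

*Roughly ordered variables.* For the collection of Section 1.1, Section 3.1 gives $K^*=1+4z\phi(z)=1.857\ldots$

*Mutually orthogonal models.* Suppose that for each $D$ there are $\lfloor e^{\alpha D}\rfloor$ mutually orthogonal models of dimension $D$, with $\alpha>0$. This is the collection of Birgé and Massart (2001b, Proposition 4).

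Proposition 1(i), with constant weights decreasing to $\alpha$, gives $\limsup\bar\delta(\mathcal N_D)/D\le\psi(\alpha)$. For $1<x<\psi(\alpha)$, Cramér's theorem gives $e^{\alpha D}\,\mathbb P[\chi^2(D)\ge xD]\to\infty$. The variables $V_m$ of a given dimension are independent, so $\liminf\nu(\mathcal N_D)/D\ge x$. Therefore
$$K^*=\psi(\alpha)<1+2\sqrt\alpha+2\alpha .$$
This closes the gap in their proposition.

*Pure noise can be misleading.* Let $\varphi_0,\dots,\varphi_N$ be orthonormal, put $\xi_j=Z(\varphi_j)$ and $b=(2\log 2N)^{-1/2}$, and take
$$S_0=\mathbb R\varphi_0,\qquad S_j=\mathbb R(\varphi_0+b\varphi_j)\quad(1\le j\le N).$$
Then $w(\mathcal M,0)\le\mathbb E|\xi_0|+b\,\mathbb E\max_{j\ge1}|\xi_j|\le2$, so $\nu(\mathcal M)\le5$. However, $b^{-1}\varphi_0+\varphi_j\in S_j$ for every $j\geq 1$, and hence
$$\delta(\mathcal M,\varphi_0)\ge\big(\mathbb E\max_{j\ge1}\xi_j\big)^2\sim2\log N.$$
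By Theorem 3, any penalty bounded by a fixed multiple of $\varepsilon^2\nu(\mathcal M)$ has maximal risk at least $(2+o(1))\varepsilon^2\log N$ on $S_0$. The minimal penalty thus cannot always be found by studying $s=0$. This is why the effective dimension involves a whole ray of signals.

## 5 Practical implementation: simulated penalties

Under (3.2), simulation of pure noise does suffice, provided that the model size is slightly inflated.

**Corollary 2.** *In the setting of Section 3.2, let $K>1$, $\beta\in(0,1]$ and $\mathrm{pen}(m)=K\varepsilon^2\nu_{(1+\beta)|m|}$. Then*
$$R(s)\le C_K\inf_m\big\{d^2(s,S_m)+\varepsilon^2\big(1+\nu_{(1+1/\beta)|m|}\big)\big\}.$$

To see this, take $t=s_m$ in (2.4), with $\theta=K^{-1/4}$. Each $\mathcal M(m')$ consists of all sets of size at most some $D$, and $\mathrm{pen}(m')=K\varepsilon^2\nu_{(1+\beta)D}$. If $|m|\le\beta D$, the corresponding term of $\Gamma_K(t)$ is nonpositive by (3.3). Otherwise it is at most $K\varepsilon^2\nu_{(1+1/\beta)|m|}$. The latter quantity also bounds $\mathrm{pen}(m)$.

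Conversely, Theorem 3 at $s=0$ shows that any penalty that is a nondecreasing function of $|m|$ satisfies
$$R(0)\ge\varepsilon^2(\nu_{|m|}-1)-\mathrm{pen}(m)\quad\text{for all }m.$$
Calibration under pure noise is related to the null consistency condition of Zhang and Zhang (2012) for subadditive penalties. No subadditivity is needed here.

## 6 Proofs

### 6.1 Preliminaries

After dividing $s$ by $\varepsilon$ and the penalty by $\varepsilon^2$, we may assume $\varepsilon=1$. This does not change the effective dimensions. Put
$$d_m=\|s-s_m\|,\qquad X_m=Z(s_m-s),\qquad \ell_m=\|s-\hat s_m\|^2=V_m+d_m^2 .$$
Since $\gamma(u)=\|u-s\|^2-2Z(u-s)-\|s\|^2-2Z(s)$, the index $\hat m$ maximizes
$$g_m=2Z(\hat s_m-s)-\ell_m-\mathrm{pen}(m)=V_m+2X_m-d_m^2-\mathrm{pen}(m). \tag{6.1}$$
In particular,
$$-\mathbb Eg_m=d_m^2+\mathrm{pen}(m)-D_m. \tag{6.2}$$

Given $t$ and $\kappa$, write $N_m(u)^2=\|u-t_m\|^2+\kappa\|t_m-t\|^2$ for $u\in S_m$. Completing the square gives, for $a>0$,
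$$\sup_{u\in S_m}\big\{2Z(u-t)-N_m(u)^2/a\big\}=aV_m+2Z(t_m-t)-\frac\kappa a\|t_m-t\|^2. \tag{6.3}$$
We denote this quantity by $W^\kappa_m(t)$ when $a=1$. For general $a$ it equals $aW_m^\kappa(t/a)$.

For $r>0$, the set $\bigcup_{m\in\mathcal N}\{u\in S_m:N_m(u)\le r\}$ equals $rB_\kappa(\mathcal N,t/r)$. When it is nonempty, therefore,
$$\mathbb E\sup\{Z(u-t):m\in\mathcal N,\ u\in S_m,\ N_m(u)\le r\}=r\,w_\kappa(\mathcal N,t/r)\le r\sqrt{\delta_\kappa(\mathcal N,t)}. \tag{6.4}$$

### 6.2 Proof of Theorem 2

(i) Let $a=2-\theta$, so that $\kappa/a=\theta$. We start from the decomposition used by Birgé and Massart:
$$g_m+(1-\theta)\ell_m=aV_m+2X_m-\theta d_m^2-\mathrm{pen}(m). \tag{6.5}$$
By (6.3) and Lemma 1 of the Appendix with $t=s$, there is a variable $\Xi$ with $\mathbb E\Xi\le c(\theta,a/K)$ such that
$$g_m+(1-\theta)\ell_m\le\Xi+Q_m(s)-\mathrm{pen}(m)\quad\text{for all }m. \tag{6.6}$$

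Let $\Gamma$ be the supremum in (2.3). To prove existence, apply (6.6) with some $K_1\in(a,K)$ in place of $K$. This gives
$$g_m\le\Xi_1+(K_1/K)\Gamma-(1-K_1/K)\,\mathrm{pen}(m),$$
where $\Xi_1$ is almost surely finite. The sublevel sets of the penalty are finite, so $g_m$ attains its maximum almost surely.

Now apply (6.6) at $\hat m$. Since $g_{\hat m}\ge g_m$, we get $(1-\theta)\ell_{\hat m}\le\Xi+\Gamma-g_m$ for every $m$. Taking expectations and using (6.2) proves (2.3).

(ii) Apply Lemma 1 at $t$, with $\kappa=1$ and $a=\theta^{-2}$. For all $m'$ and $u\in S_{m'}$,
$$2Z(u-t)\le\theta^2\|u-t\|^2+K\delta(\mathcal M(m'),t)+\Xi,$$
where $\mathbb E\Xi\le c(\theta^2,1/(K\theta^2))$. By convexity,
$$\theta^2\|u-t\|^2\le\theta\|u-s\|^2+\frac{\theta^2}{1-\theta}\|s-t\|^2.$$
Taking $u=\hat s_{m'}$ and using (6.1), we obtain
$$g_{m'}+(1-\theta)\ell_{m'}\le2Z(t-s)+\frac{\theta^2\|s-t\|^2}{1-\theta}+\Xi+K\delta(\mathcal M(m'),t)-\mathrm{pen}(m').$$
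Existence follows as in (i). Now take $m'=\hat m$, use $g_{\hat m}\ge g_m$ and take expectations. Since $d_m\le\|s-t\|$ and $1+\theta^2/(1-\theta)\le1/(1-\theta)$, this proves (2.4). ∎

### 6.3 Proof of Proposition 1

For $0<z<1$ we have $-\log(1-z)<z+z^2/(2(1-z))$. Choosing $1/z=1/\kappa+1/(2\sqrt L)$ gives
$$\psi_\kappa(L)<1+\frac{2L}z+\frac1{2(1/z-1)}\le1+2\sqrt L+\frac{2L}\kappa .$$
The function $\psi_\kappa$ is concave and $\psi_\kappa(0)=1$, so $\psi_\kappa-1$ is subadditive. Hence, for $D\ge1$ and $x\ge0$,
$$D\psi_\kappa(L+x/D)\le D\psi_\kappa(L)+2\sqrt{Dx}+2x/\kappa .$$

Fix $t$. The variables $V_m$ and $Z(t_m-t)$ are independent, so for $0<z<\kappa$,
$$\mathbb E e^{zW_m^\kappa(t)/2}=(1-z)^{-D_m/2}e^{z(z-\kappa)\|t_m-t\|^2/2}\le(1-z)^{-D_m/2}.$$
By Markov's inequality and optimization over $z$, the bound
$$W_m^\kappa(t)\le D_m\psi_\kappa(L_m)+2\sqrt{D_mx}+2x/\kappa \tag{6.7}$$
fails with probability at most $e^{-L_mD_m-x}$. When $D_m=0$, this follows by letting $z\to\kappa$.

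Let $\zeta(t)$ be the least $x\ge0$ for which (6.7) holds for all $m$. Then
$$\mathbb E\zeta(t)\le\int_0^\infty\min(1,\Sigma e^{-x})\,dx=\Lambda .$$
Since $D_m\le q$ on $\mathcal N$, Lemma 2 and Jensen's inequality prove (i).

For (ii), put $a=2-\theta$ and $b=a^2/(K-a)+2/\theta$. The inequality $2a\sqrt{Dx}\le(K-a)D+a^2x/(K-a)$ turns (6.7) into
$$aW_m^\kappa(t)\le Q_m^*+b\,\zeta(t)\quad\text{for all }m.$$
Taking $t=s$ gives $g_m\le(Q_m^*+b\zeta(s))/a-\mathrm{pen}(m)$. As $a>1$, the maximizer $\hat m$ exists. Taking $t=s/a$ and using (6.5) gives
$$g_m+(1-\theta)\ell_m\le b\,\zeta(s/a)+Q_m^*-\mathrm{pen}(m).$$
We conclude as in Section 6.2. ∎

### 6.4 Proof of Proposition 2

The variable $\max_{m\in\mathcal N}\sqrt{V_m}$ has mean $w(\mathcal N,0)$. Its variance is at most one by (A.1). Thus
$$\nu(\mathcal N)-1\le w(\mathcal N,0)^2\le\nu(\mathcal N),$$
which gives the first claim.

Under the assumption of (ii), $B(\mathcal N,\lambda t)-\lambda t\subset B(\mathcal N',0)$ for every $\lambda$. This proves (ii).

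For (i), let $\xi_j=Z(\varphi_j)$ and $b_j=\langle t,\varphi_j\rangle$, and identify $m$ with the subset that spans $S_m$. Then
$$W^1_m(t)=\sum_{j\in m}(\xi_j+b_j)^2-2Z(t)-\|t\|^2.$$
Each $(\xi_j+b_j)^2$ is stochastically larger than a $\chi^2(1)$ variable. By the quantile coupling we may write it as $\chi_j+e_j$, where the $\chi_j$ are independent $\chi^2(1)$ variables, $e_j\ge0$ and $\mathbb Ee_j=b_j^2$. It follows that
$$\mathbb E\max_{m\in\mathcal N}W_m^1(t)\le\nu(\mathcal N)+\sum_jb_j^2-\|t\|^2\le\nu(\mathcal N).$$
This holds for every $t$, and Lemma 2 completes the proof. ∎

### 6.5 Proof of Theorem 3

We may assume that $\bar R=\sup_{\lambda\ge0}R(\lambda s)$ is finite. Use the same noise $Z$ for all the signals $\lambda s$, and put
$$g(\lambda)=\sup_m\big\{V_m+2\lambda X_m-\lambda^2d_m^2-\mathrm{pen}(m)\big\},\qquad \bar G=\sup_{\lambda\ge0}\mathbb Eg(\lambda).$$
Here $X_m$ and $d_m$ refer to the fixed vector $s$. For each $\lambda$, the supremum is almost surely attained at the index $\hat m$ selected under the signal $\lambda s$. The corresponding loss is
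$$\ell(\lambda)=V_{\hat m}+\lambda^2d_{\hat m}^2,\qquad \mathbb E\ell(\lambda)\le\bar R.$$

*Step 1: $\bar G\ge\Gamma_1(s)$.* For every $m$,
$$g(\lambda)\ge\max_{m'\in\mathcal M(m)}W^1_{m'}(\lambda s)-\mathrm{pen}(m).$$
Lemma 2 gives $\bar G\ge\delta(\mathcal M(m),s)-\mathrm{pen}(m)$.

*Step 2: $\bar G<+\infty$.* Let $K$ be as in the statement. Apply Lemma 1 at $\lambda s$, with $\kappa=1$ and $a=K/4$. Since $\delta(\mathcal N,\lambda s)\le\delta(\mathcal N,s)$,
$$g(\lambda)\le2Z(\tilde s-\lambda s)-\mathrm{pen}(\hat m)\le\frac4K\,\ell(\lambda)+\Xi+\Gamma_K(s).$$
Hence $\bar G\le4\bar R/K+c(4/K,1/4)+\Gamma_K(s)$.

*Step 3: $\bar G\le\bar R$.* Let $\tau>1$. Evaluate the expression defining $g(\tau\lambda)$ at the index $\hat m$ selected under $\lambda s$. This gives
$$g(\tau\lambda)-\tau g(\lambda)\ge-(\tau-1)\big[V_{\hat m}+\tau\lambda^2d_{\hat m}^2-\mathrm{pen}(\hat m)\big]\ge-\tau(\tau-1)\,\ell(\lambda).$$
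Take expectations and then the supremum over $\lambda$:
$$\tau\bar G\le\bar G+\tau(\tau-1)\bar R .$$
Since $\bar G$ is finite, $\bar G\le\tau\bar R$. Letting $\tau$ decrease to one and using Step 1 proves (4.1). ∎

### 6.6 Proof of Proposition 3

The upper bound follows from (2.5), applied to the collection $\mathcal N$ with zero penalty, $\theta=1/2$ and $K=4$.

For the lower bound, let $\omega=\bar\delta(\mathcal N)^{1/2}$. It is finite, and we may assume that it is positive. Choose $t$ with $w(\mathcal N,t)\ge3\omega/4$. Let $u_1,\dots,u_M$ be a maximal subset of the compact set $B(\mathcal N,t)$ with mutual distances greater than $1/2$, and set
$$F_i=\sup\{Z(u-t):u\in B(\mathcal N,t),\ \|u-u_i\|\le1/2\}.$$
By (6.4) at $u_i$, we have $\mathbb EF_i\le\omega/2$. By (A.1),
$$3\omega/4\le\mathbb E\max_iF_i\le\omega/2+\sqrt{2\log M}.$$
Thus $\omega^2\le32\log M$.

If $M\le3$, then $\omega^2<36$. The set $T(\mathcal N)$ contains a line, on which the minimax risk is one, so the claim holds.

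If $M\ge4$, let $r^2=(\log M)/2$. The points $ru_i$ belong to $T(\mathcal N)$ and are more than $r/2$ apart. The Kullback divergence of the law of $Y$ under $ru_i$ from its law under $rt$ is at most $r^2/2=(\log M)/4$. By Fano's inequality, every test between these points has average error probability at least $1/4$. Therefore
$$\mathcal R(\mathcal N)\ge\frac14\Big(\frac r4\Big)^2=\frac{\log M}{128}\ge2^{-12}\omega^2. \qquad∎$$

### 6.7 Proof of Theorem 4

If an estimator satisfies (4.2), then $\mathcal R(\mathcal M(m))\le Cp(m)$ for every $m$. Proposition 3 gives $\bar K\le2^{12}C$, which proves the first assertion.

Now suppose that $\bar K<+\infty$ and $\mathrm{pen}=Kp$. Then $\Gamma_{K'}\le0$ for $K'=K/(1+\bar K)$, so Theorem 3 applies in every direction. For $t\in S_m$ and $p(m')\ge Ap(m)$,
$$C(K)\,p(m)\ge\sup_{\lambda\geq 0} R(\lambda t)\ge p(m')\left[\frac{\delta(\mathcal M(m'),t)}{p(m')}-K\right].$$
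Whenever the bracket is positive, $C(K)$ is at least $A$ times the bracket. Taking the supremum gives the first bound in (4.3).

For the second bound, let $K\ge\rho K_A$ and $t\in S_m$. In the supremum defining $\Gamma_\rho(t)$, the terms with $p(m')\ge Ap(m)$ are nonpositive. The others are at most $\rho\bar KAp(m)$. Apply (2.4) with $\rho$ in place of $K$, with $\theta=\rho^{-1/4}$ and with $t=s_m$. Since $p\ge1$, this gives the second bound.

If $K<K^*$, let $A\to\infty$ in the first bound. If $K>K^*$, choose $A$ and $\rho>1$ such that $K\ge\rho K_A$ and use the second. ∎

## Appendix

We use two standard facts. The first is Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Chapter 5). If $F$ is an integrable supremum of a separable centered Gaussian process whose variances are at most $v$, then
$$\mathbb Ee^{z(F-\mathbb EF)}\le e^{z^2v/2}\quad\text{for all real }z. \tag{A.1}$$
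This implies $\operatorname{Var}F\le v$. For $M$ such variables it also implies $\mathbb E\max_i(F_i-\mathbb EF_i)\le\sqrt{2v\log M}$.

The second is Fano's inequality. If $M\geq 2$ distributions all have Kullback divergence at most $I$ from one distribution, then every test between them has average error probability at least $1-(I+\log2)/\log M$.

The next lemma is a peeling argument in two variables, the distance to $t$ and the effective dimension. The use of arithmetic grids preserves the constant.

**Lemma 1.** *Let $t\in\mathbf H$, $\kappa\in(0,1]$ and $0<a<K$. With $N_m$ as in Section 6.1, the variable*
$$\Xi=\sup_{m\in\mathcal M}\ \sup_{u\in S_m}\big\{2Z(u-t)-N_m(u)^2/a-K\delta_\kappa(\mathcal M(m),t)\big\}$$
*is integrable, and $\mathbb E\Xi\le c(\kappa/a,a/K)$.*

*Proof.* Put $\eta=1-\sqrt{a/K}$ and $\mu=\kappa\eta/(4a)$. Define $h>0$ by $\mu h^2=2\eta/9$. To a pair $(m,u)$ associate
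$$x=N_m(u)/\sqrt a,\qquad y=\sqrt{K\delta_\kappa(\mathcal M(m),t)}.$$
For integers $i,j\ge1$, let $F_{ij}$ be the supremum of $Z(u-t)$ over the pairs with $x\le ih$ and $y\le jh$. We discard those $(i,j)$ for which there is no such pair. Then
$$\Xi\le\sup_{i,j}\big\{2F_{ij}-(i-1)^2h^2-(j-1)^2h^2\big\}.$$

The indices with $y\le jh$ form an increasing union of finite sets $\mathcal M(m)$, each with $\delta_\kappa(\mathcal M(m),t)\le j^2h^2/K$. By (6.4) and monotone convergence,
$$\mathbb EF_{ij}\le(1-\eta)\,ijh^2 .$$
The variances involved in $F_{ij}$ satisfy $\|u-t\|^2\le N_m(u)^2/\kappa\le ai^2h^2/\kappa$. Applying (A.1) with $z=2\mu$ gives
$$\mathbb Ee^{\mu\Xi}\le\sum_{i,j\ge1}\exp\Big(\mu h^2\big[2(1-\eta)ij+\tfrac\eta2i^2-(i-1)^2-(j-1)^2\big]\Big).$$
Since $2ij\le i^2+j^2$, the bracket is at most
$$\big(2i-\tfrac\eta2i^2\big)+\big(2j-\tfrac\eta2j^2\big)\le\frac9\eta-i-j .$$
Consequently,
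$$\mathbb Ee^{\mu\Xi}\le e^2\Big(\sum_{i\ge1}e^{-2\eta i/9}\Big)^2\le\Big(\frac{9e}{2\eta}\Big)^2\le\Big(\frac{13}\eta\Big)^2 .$$
The variable $\Xi$ is also bounded below by an integrable variable. Jensen's inequality gives $\mathbb E\Xi\le(2/\mu)\log(13/\eta)$, as claimed. ∎

**Lemma 2.** *For finite $\mathcal N$, $t\in\mathbf H$ and $\kappa\in(0,1]$,*
$$\delta_\kappa(\mathcal N,t)\le\sup_{\lambda\ge0}\mathbb E\max_{m\in\mathcal N}W_m^\kappa(\lambda t).$$

*Proof.* The right-hand side is nonnegative, as the choice $\lambda=0$ shows. Fix $\lambda$ such that $r=w_\kappa(\mathcal N,\lambda t)$ is positive. In (6.3), with $a=1$ and center $r\lambda t$, restrict the supremum to $N_m(u)\le r$. By (6.4),
$$\mathbb E\max_{m\in\mathcal N}W_m^\kappa(r\lambda t)\ge2r\,w_\kappa(\mathcal N,\lambda t)-r^2=w_\kappa(\mathcal N,\lambda t)^2 .$$
Taking the supremum over $\lambda$ completes the proof. ∎
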